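# Strong convergence of gradient projection without regularization for a class of severely ill-posed problems with pointwise bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov and viscosity terms are added to the gradient-projection algorithm because in general it converges only weakly. We show that they are unnecessary for a basic class of severely ill-posed problems. The constraint is $l\le x\le u$ in $L^2(\Omega)$, and the objective is a smooth strongly convex function of $Bx$. Here $\|Bx\|$ is equivalent to $\|m(|\xi|)\hat x\|_{L^2}$ for a nonincreasing symbol $m$, and either $\Omega$ is bounded or $\sqrt{\log(1/m)}$ is Lipschitz. This covers Gaussian deblurring, band-limited extrapolation on bounded domains and inversion of the Laplace transform.

If $\Omega\subset\mathbb R$ and $u-l\in L^2$, the iterates converge in norm, with no assumption on the data or the solution. In higher dimensions the same holds when the solution and the bounds are continuous almost everywhere. If $\Omega\subset\mathbb R$, the bounds are arbitrary and a solution exists, a subsequence converges almost everywhere. A monotone equilibrium term acting through $B$ is allowed throughout.

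**MSC:** 47H09; 47J25; 65J20; 42A50

**Keywords:** gradient projection; projected Landweber method; equilibrium; strong convergence; compensated compactness

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Write $U$ for the set of minimizers of $f$ over $C$. For a monotone bifunction $\phi$, write $\mathrm{EP}(\phi)$ for the set of $z\in C$ with $\phi(z,y)\ge0$ for all $y\in C$, and $Q_\beta$ for the resolvent of $\phi$.

If $U\neq\emptyset$ and $0<\gamma<2/L$, the gradient-projection algorithm (GPA)

$$x_{n+1}=\mathrm{Proj}_C\big(x_n-\gamma\nabla f(x_n)\big)\tag{1.1}$$

converges weakly to a point of $U$. In 2004, Hundal [1] constructed alternating projections that do not converge in norm, and in 2011 Xu [2] used this example to show that the GPA can fail in the same way. Recent examples of Bauschke and Tung [3] show that Cesàro averaging does not repair the failure.

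The usual remedy is to modify the method. Following Marino and Xu [4], Tian and Huang [5] introduced the scheme

$$u_n=Q_{\beta_n}x_n,\qquad x_{n+1}=\alpha_n rVu_n+(I-\alpha_nA)T_{\lambda_n}u_n .$$

Here $T_{\lambda_n}$ is the nonexpansive part of a Tikhonov-regularized gradient-projection step, $V$ is Lipschitz and $A$ is strongly positive. Under conditions on the parameters, they proved strong convergence to a point of $U\cap\mathrm{EP}(\phi)$. They applied the result to the split feasibility problem, which arises in signal and image reconstruction.

The counterexamples above use specially constructed sets. In reconstruction problems, $C$ is usually given by pointwise bounds and $f(x)=\frac12\|Bx-b\|^2$ with a smoothing operator $B$. Then (1.1) is the projected Landweber method. Eicke [6] proved its weak convergence in 1992, and Piana and Bertero [7] studied its use in image restoration; see also the survey [8].

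Norm convergence is known in several special situations:

- for affine constraints (see [9] for the accelerated method);
- for odd iteration maps [10];
- for $\ell^1$ balls [11];
- under regularity assumptions on the operator and the sets [12];
- for bang-bang solutions [13].

To our knowledge, no available result covers the typical case. There the solution touches the bounds on part of the domain, lies strictly between them elsewhere, and is observed through an operator such as a Gaussian blur.

In this paper we prove that regularization is not needed in this case. We study

$$x_{n+1}=Q_{\gamma_n}\big(x_n-\gamma_n\nabla f(x_n)\big),\tag{1.2}$$

which is the GPA when $\phi=0$. We assume that $\|Bx\|$ is equivalent to a Fourier norm with a nonincreasing symbol $m$, and that either the domain is bounded or $\sqrt{\log(1/m)}$ is Lipschitz. On bounded domains the symbol may decay arbitrarily fast and may even have compact support.

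For square-integrable bounds on the line, Theorem 3.1 gives norm convergence for *every* solution, however irregular its active set. Theorem 3.2 gives norm convergence in every dimension under a local condition that holds for piecewise continuous solutions and bounds. In both cases the projected Landweber method with early stopping is therefore a regularization method (Theorem 4.1).

The main obstacle is the following. Let $e$ be the error and $S$ the sum of the gradient increments. Where the solution lies strictly between the bounds, $Se$ behaves like $e^2$. We show that $Se$ tends to zero as a measure along suitable times. This alone is insufficient, because $Se$ could carry compensating negative mass on tiny active sets scattered through the inactive region. On the line we exclude this with the Hilbert transform $\mathcal H$. Monotonicity of $m$ forces $\mathcal H(Se)-S\,\mathcal He$ to be small, and this rules out such concentration.

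## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be measurable and let $H=L^2(\Omega)$ consist of real-valued functions, extended by zero to $\mathbb R^d$. The Fourier transform is unitary, and $|E|$ is the Lebesgue measure of $E$. The letter $K$ denotes constants that do not depend on the running indices.

A *symbol* is a nonincreasing function $m:[0,\infty)\to[0,1]$ with $m(r_0)>0$ for some $r_0>0$. Let $m(D)$ be the Fourier multiplier $m(|\xi|)$, and put $\|x\|_m=\|m(D)x\|_{L^2(\mathbb R^d)}$. We use two alternative conditions.

- **(S1)** $\Omega$ is bounded.
- **(S2)** $m=\exp(-\theta^2)$ for a Lipschitz function $\theta\ge0$.

Under either one, $\|x\|_m=0$ implies $x=0$ for $x\in H$. In case (S1) this holds because $\hat x$ is entire.

On the line, put $\mathcal Ph=\frac12(h+i\mathcal Hh)$. We recall three classical results.

**Lemma 2.1** [14]

1. *$\mathcal H$ is an isometry of $L^2(\mathbb R)$, and on this space $\mathcal P$ is the projection onto the positive frequencies.*
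2. *For $h\in L^1(\mathbb R)$ and $s>0$, we have $|\{|\mathcal Hh|>s\}|\le K\|h\|_1/s$.*
3. *For $h\in L^1(\mathbb R)$, we have $\mathcal Ph=h$ if $\hat h=0$ on $(-\infty,0)$, and $\mathcal Ph=0$ if $\hat h=0$ on $(0,\infty)$.*
4. *For $0\le h\in L^1(\mathbb R)$, the function $\frac i\pi\int\frac{h(t)}{\zeta-t}\,dt$ is analytic with nonnegative real part for $\operatorname{Im}\zeta>0$. Its boundary values are $h+i\mathcal Hh$.*
5. *A bounded analytic function on the upper half-plane is the Poisson integral of its boundary values. The Poisson kernels span a dense subspace of $L^1(\mathbb R)$.*

**Lemma 2.2** (Biting lemma [15]) *Let $|E_0|<\infty$ and $\eta>0$. Every bounded sequence in $L^1(E_0)$ has a subsequence that is uniformly integrable on some $E\subset E_0$ with $|E_0\setminus E|<\eta$.*

**Lemma 2.3** (Markov-Kellogg inequality [16]) *If $T$ is a real polynomial of degree at most $N$ and $J$ is a closed ball of radius $r$, then $\sup_J|\nabla T|\le N^2r^{-1}\sup_J|T|$.*

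In particular, $|T|\ge\frac12\sup_J|T|$ on a subset of $J$ of measure at least $cN^{-2d}$, with $c=c(d,r)>0$. Hence, for real or complex $T$ and $N\ge1$,

$$\sup_J|\nabla T|\le K(d,r)N^{d+2}\|T\|_{L^2(J)}.\tag{2.1}$$

Let $\mathcal X$ be the set of monomials $t^\alpha$ in case (S1), and the set of characters $e^{i\zeta\cdot t}$ in case (S2). If both conditions hold, fix either choice.

**Lemma 2.4** *For every $\chi\in\mathcal X$ there is $c_\chi$ such that, for all $x\in H$ and all integers $N\ge1$,*

$$\|\chi x\|_m\le e^{c_\chi\sqrt N}\big(\|x\|_m+2^{-N}\|x\|\big).$$

*Proof* Assume (S2). Let $\Lambda$ be the Lipschitz constant of $\theta$, and put $\theta_0=\min\{\theta(|\xi|),\sqrt N\}$. Since $\theta(|\xi+\zeta|)\ge(\theta_0-\Lambda|\zeta|)_+$, we have $\theta(|\xi+\zeta|)^2\ge\theta_0^2-2\Lambda|\zeta|\sqrt N$. Thus

$$m(|\xi+\zeta|)\le e^{2\Lambda|\zeta|\sqrt N}\max\{m(|\xi|),e^{-N}\},$$

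and the claim follows from Plancherel's theorem.

Now assume (S1), with $|t|\le R$ on $\Omega$. Replacing $m$ by $\min\{m,m(r_0)\}$ gives an equivalent norm. After this replacement, each nonempty set $\{\xi:m(|\xi|)^2>s\}$ with $s>0$ is either $\mathbb R^d$ or a centered ball of radius at least $r_0$. Let $Z$ be the closure of such a set, and put $F=\hat x$.

Each $\zeta\in Z$ belongs to a closed ball $J_\zeta\subset Z$ of radius $r_0$. Let $T_\zeta$ be the Taylor polynomial of $F$ at $\zeta$ of degree $N$. On $J_\zeta$ we have

$$|F-T_\zeta|\le E_N(\zeta):=\sum_{j>N}\frac{(2r_0)^j}{j!}|\nabla^jF(\zeta)|,$$

where $|\nabla^jF|$ is the Hilbert-Schmidt norm of the $j$th derivative. Since $\|\nabla^jF\|_2\le R^j\|x\|$, we get $\|E_N\|_2\le 2^{-N}e^{4r_0R}\|x\|$.

As $\nabla F(\zeta)=\nabla T_\zeta(\zeta)$, inequality (2.1) yields

$$|\nabla F(\zeta)|^2\le KN^{2d+4}\Big(\int_{Z\cap\{|\xi-\zeta|\le2r_0\}}|F|^2\,d\xi+E_N(\zeta)^2\Big).$$

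Integrate first over $\zeta\in Z$ and then over the level $s$. This gives

$$\|t_jx\|_m\le KN^{d+2}\big(\|x\|_m+2^{-N}\|x\|\big),\qquad 1\le j\le d.$$

Iteration gives the same estimate for any monomial, with a higher power of $N$. This implies the claim. □

Bedrosian's identity [17] says that $\mathcal H(Se)=S\,\mathcal He$ if the spectrum of $S$ lies in $[-r,r]$ and that of $e$ lies outside it. We need a quantitative version for arbitrary symbols.

**Lemma 2.5** *Let $d=1$, let $a,e\in L^2(\mathbb R)$ be real, and put $S=m(D)a$. Then, for all $s>0$,*

$$\big|\{|\mathcal H(Se)-S\,\mathcal He|>s\}\big|\le\frac Ks\,\|a\|\,\|e\|_m .$$

*Proof* Write $S_+=\mathcal PS$, $e_+=\mathcal Pe$ and $e_-=\overline{e_+}$. We have

$$Se=2\operatorname{Re}(S_+e_++S_+e_-),\qquad S\,\mathcal He=2\operatorname{Im}(S_+e_+-S_+e_-).$$

Since $\mathcal H=-i(2\mathcal P-I)$ and $\mathcal P(S_+e_+)=S_+e_+$, it follows that

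$$\mathcal H(Se)-S\,\mathcal He=4\operatorname{Im}\mathcal P(S_+e_-).\tag{2.2}$$

For $\tau\in\mathbb R$, define $a_\tau$ and $v_\tau$ by

$$\hat a_\tau(\xi)=1_{\{\xi>0\}}m(|\xi|)^{i\tau}\hat a(\xi),\qquad \hat v_\tau(\xi)=1_{\{\xi<0\}}m(|\xi|)^{1-i\tau}\hat e(\xi),$$

where all powers of $0$ are taken to be $0$. The map $\tau\mapsto a_\tau v_\tau$ is continuous into $L^1$ and bounded by $\|a\|\,\|e\|_m$. So the function

$$r=\int_{\mathbb R}a_\tau v_\tau\,\frac{d\tau}{\pi(1+\tau^2)}$$

satisfies $\|r\|_1\le\|a\|\,\|e\|_m$.

For $0<c\le1$ we have the classical formula $\int c^{i\tau}\frac{d\tau}{\pi(1+\tau^2)}=c$. If $\zeta,\eta>0$ and $m(\zeta+\eta)>0$, monotonicity allows us to apply it with $c=m(\zeta+\eta)/m(\eta)$. Hence, for $\zeta>0$,

$$\hat r(\zeta)=\frac1{\sqrt{2\pi}}\int_0^\infty m(\zeta+\eta)\,\hat a(\zeta+\eta)\,\hat e(-\eta)\,d\eta=\widehat{S_+e_-}(\zeta).$$

By Lemma 2.1(3), $\mathcal P(S_+e_-)=\mathcal Pr$. The claim follows from (2.2) and Lemma 2.1(2). □

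The next lemma is in the spirit of Aleksandrov's theorem on the $A$-integral [18] and Zhang's biting theorem for Jacobians [19]. We give a direct proof.

**Lemma 2.6** *Let $\{h_q\}$ be a bounded sequence of real functions in $L^1(\mathbb R)$ such that $\int\chi h_q\to0$ for every $\chi\in C_0(\mathbb R)$. Suppose that $|E|<\infty$ and that the functions $A_q=h_q+i\mathcal Hh_q$ are uniformly integrable on $E$. Then $\int_EA_q\to0$.*

*Proof* Let $V_q^\pm$ be the analytic functions that Lemma 2.1(4) associates with the positive and negative parts of $h_q$. By hypothesis, $V_q^+(\zeta)-V_q^-(\zeta)\to0$ whenever $\operatorname{Im}\zeta>0$. For $s>0$, put

$$D_{q,s}=\frac{e^{-sV_q^-}-e^{-sV_q^+}}{s}=(V_q^+-V_q^-)\int_0^1e^{-s(\tau V_q^++(1-\tau)V_q^-)}\,d\tau .$$

This function is analytic and satisfies $|D_{q,s}|\le\min\{2/s,|V_q^+-V_q^-|\}$. By Lemma 2.1(5), for fixed $s$ its boundary values tend to $0$ weak* in $L^\infty$. In particular, $\int_ED_{q,s}\to0$.

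On the real line,

$$|A_q-D_{q,s}|\le|A_q|\min\{2,\ s(|V_q^+|+|V_q^-|)\}.$$

By Lemma 2.1(2), we have $|V_q^+|+|V_q^-|\le s^{-1/2}$ outside a set of measure at most $K\sqrt s$. Uniform integrability therefore gives $\sup_q\int_E|A_q-D_{q,s}|\to0$ as $s\to0$. This completes the proof. □

## 3 Main results

Throughout this section we make the following assumptions.

- **(H1)** $C=\{x\in H:l\le x\le u\text{ a.e.}\}$ is nonempty, where $l$ and $u$ are measurable and may take infinite values.
- **(H2)** $B$ is a bounded linear operator from $H$ into a real Hilbert space $Y$. There are constants $c_1,c_2>0$ and a symbol $m$ such that $c_1\|x\|_m\le\|Bx\|\le c_2\|x\|_m$ on $H$, and (S1) or (S2) holds.
- **(H3)** $f=g\circ B$, where $g:Y\to\mathbb R$ is $\kappa$-strongly convex with a Lipschitz gradient. Let $L$ be a Lipschitz constant of $\nabla f$.
- **(H4)** $\phi(x,y)=\langle M(Bx),By-Bx\rangle$, where $M:Y\to Y$ is monotone and Lipschitz. The choice $M=0$ is allowed.
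- **(H5)** There is $z\in C$ such that $\langle\nabla f(z),y-z\rangle+\phi(z,y)\ge0$ for all $y\in C$.

Since $B$ is injective and $g$ is strongly convex, $z$ is unique. If $M=0$, then $z$ is the minimizer of $f$ over $C$. If $U\cap\mathrm{EP}(\phi)\ne\emptyset$, then this set is $\{z\}$. If $u-l\in L^2(\Omega)$, then $C$ is bounded, and (H5) follows from the standard existence theorem for monotone variational inequalities.

Let $x_0\in C$, and let $\{\gamma_n\}$ lie in a compact subinterval of $(0,2/L)$. The resolvent is well defined [20], and (1.2) is equivalent to

$$x_{n+1}=\mathrm{Proj}_C\big(x_n-\gamma_n\nabla f(x_n)-\gamma_nB^*M(Bx_{n+1})\big).\tag{3.1}$$

Put $e_n=x_n-z$ and $p=\nabla f(z)+B^*M(Bz)$, and let

$$y_n=\gamma_n\big[\nabla g(Bx_n)-\nabla g(Bz)+M(Bx_{n+1})-M(Bz)\big].$$

Then (3.1) reads

$$e_{n+1}=e_n-B^*y_n-w_{n+1},\qquad w_{n+1}=\gamma_np+\nu_{n+1},\tag{3.2}$$

where $\nu_{n+1}$ is normal to $C$ at $x_{n+1}$. Also, $-p$ is normal to $C$ at $z$. The projection onto $C$ acts pointwise. So, for almost every $t$ and every real $c\in[l(t),u(t)]$,

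$$\nu_j(t)\big(c-x_j(t)\big)\le0,\qquad p(t)\big(c-z(t)\big)\ge0.\tag{3.3}$$

Define

$$d_j=w_je_j,\qquad \delta_n=\|Be_n\|^2+\langle p,e_n\rangle,\qquad G=\{t\in\Omega: l<z<u\}.$$

By (3.3), both $\nu_je_j$ and $pe_j$ are nonnegative. Taking $c=x_n(t)$ in (3.3) gives

$$w_je_n\le d_j+\gamma_{j-1}pe_n\quad\text{a.e. on }\Omega.\tag{3.4}$$

On $G$ we have $p=0$. Taking $c=z(t)\pm r$ with $0<r\le\min\{z(t)-l(t),u(t)-z(t)\}$ gives

$$\min\{z-l,u-z\}\,|w_j|\le d_j\quad\text{a.e. on }G,\tag{3.5}$$

with the convention $\infty\cdot0=0$.

**Lemma 3.1** *The sequence $\{\|e_n\|\}$ is nonincreasing, $e_n\rightharpoonup0$, and*

$$\sum_n\big(\delta_n+\|y_n\|^2+\|d_{n+1}\|_1\big)<\infty.\tag{3.6}$$

*Moreover, for $k\le n$,*

$$\|e_n-e_k\|^2\le K\Big(\sum_{j=k}^n\delta_j+(n-k)\delta_k\Big).\tag{3.7}$$

*Proof* Put $v_n=\nabla f(x_n)-\nabla f(z)$. The Baillon-Haddad theorem gives $\|v_n\|^2\le L\langle v_n,e_n\rangle$, and strong convexity gives $\langle v_n,e_n\rangle\ge\kappa\|Be_n\|^2$. By (3.2) and the monotonicity of $M$,

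$$\begin{aligned}\|e_{n+1}\|^2&\le\|e_n\|^2-\|e_{n+1}-e_n\|^2-2\gamma_n\langle v_n,e_{n+1}\rangle-2\|d_{n+1}\|_1\\&\le\|e_n\|^2-\kappa\gamma_n(2-\gamma_nL)\|Be_n\|^2-2\|d_{n+1}\|_1.\end{aligned}$$

Since $\gamma_n\langle p,e_{n+1}\rangle\le\|d_{n+1}\|_1$ and $\|y_n\|\le K(\|Be_n\|+\|Be_{n+1}\|)$, we obtain (3.6). The sequence $\{e_n\}$ is bounded, $Be_n\to0$ and $B$ is injective. Hence $e_n\rightharpoonup0$.

Next, (3.2) and (3.3) give

$$\begin{aligned}\|e_{j+1}-e_k\|^2-\|e_j-e_k\|^2&\le-2\langle y_j,Be_{j+1}-Be_k\rangle+2\gamma_j\langle p,e_k\rangle\\&\le K(\delta_j+\delta_{j+1}+\delta_k).\end{aligned}$$

Summing over $k\le j<n$ proves (3.7). □

By (H2), the functional $x\mapsto-\langle\sum_{j<k}y_j,Bx\rangle$ is bounded with respect to $\|\cdot\|_m$. By (3.6), its norm is at most $K\sqrt k$. So there is a real $a_k\in L^2(\mathbb R^d)$ with $\|a_k\|\le K\sqrt k$ such that $S_k=m(D)a_k$ agrees with $-B^*\sum_{j<k}y_j$ on $\Omega$. Summing (3.2), we get

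$$S_k=e_k-e_0+\sum_{j=1}^kw_j\quad\text{on }\Omega.\tag{3.8}$$

Call a sequence of pairs $k_q\le n_q$ with $k_q\to\infty$ *admissible* if the functions $h_q=S_{k_q}e_{n_q}$ satisfy

$$\|e_{n_q}-e_{k_q}\|\to0,\qquad k_q\delta_{n_q}\to0,\qquad\int\chi h_q\to0\quad\text{for all }\chi\in\mathcal X.\tag{3.9}$$

**Lemma 3.2** *Admissible sequences exist. For each of them, $\{h_q\}$ is bounded in $L^1$, and $\int\chi h_q\to0$ for all $\chi\in C_0(\mathbb R^d)$.*

*Proof* Let $\tau_s$ minimize $\delta_j$ over $2^s\le j<2^{s+1}$, and let $\Delta_s$ be the sum of $\delta_j$ over this range. Then $\delta_{\tau_s}\le2^{-s}\Delta_s$. By (3.7), the numbers $\varepsilon_s=\|e_{\tau_{s+1}}-e_{\tau_s}\|$ satisfy $\varepsilon_s^2\le K(\Delta_s+\Delta_{s+1})$. Hence $r_q:=\sum_{s\ge q}\varepsilon_s^2\to0$.

Choose integers $1\le\ell_q\le q$ such that

$$\ell_q/\sqrt q\to\infty,\qquad \ell_q^2r_q/q\to0 .$$

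The set $\{q,\dots,2q-1\}$ contains at least $q/(2\ell_q)$ disjoint runs of $\ell_q$ consecutive integers. On one of them, say the run starting at $s$, the sum of the $\varepsilon_j^2$ is at most $2\ell_qr_q/q$. Put $k_q=\tau_s$ and $n_q=\tau_{s+\ell_q}$. Then

$$\|e_{n_q}-e_{k_q}\|^2\le2\ell_q^2r_q/q\to0,\qquad k_q\delta_{n_q}\le K2^{-\ell_q}\to0 .$$

Since $s+\ell_q\le2q$, Lemma 2.4 with $N=2q$ gives, for $\chi\in\mathcal X$,

$$\Big|\int\chi h_q\Big|\le\|a_{k_q}\|\,\|\chi e_{n_q}\|_m\le Ke^{c_\chi\sqrt{2q}}\,2^{-\ell_q/2}\to0 .$$

Thus the sequence is admissible.

Now take any admissible sequence. By (3.8), (3.4) and (3.6),

$$\int(h_q)_+\le\|e_{k_q}-e_0\|\,\|e_{n_q}\|+\sum_j\|d_j\|_1+Kk_q\delta_{n_q}\le K.$$

Also $\int h_q\to0$, because $1\in\mathcal X$. So $\{h_q\}$ is bounded in $L^1$.

In case (S1), the last assertion follows from the Weierstrass theorem. In case (S2), $\hat h_q\to0$ pointwise and boundedly. Hence $\int\chi h_q\to0$ for Schwartz functions $\chi$, and by density for all $\chi\in C_0$. □

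We say that a sequence converges *locally in measure* if it converges in measure on every set of finite measure. On $\{z=l\}$ we have $e_n\ge0$, and on $\{z=u\}$ we have $e_n\le0$. Weak convergence therefore implies

$$e_n\to0\quad\text{locally in measure on }\Omega\setminus G.\tag{3.10}$$

**Theorem 3.1** *Let $d=1$, assume (H1)-(H5), and let $\{x_n\}$ be generated by (3.1).*

1. *If $u-l\in L^2(\Omega)$, then $\|x_n-z\|\to0$.*
2. *For arbitrary $l$ and $u$, a subsequence of $\{x_n\}$ converges to $z$ almost everywhere, and in $L^r(E)$ whenever $1\le r<2$ and $|E|<\infty$.*
3. *If $M=0$, $m>0$ and $\log m$ is Lipschitz, then the whole sequence converges to $z$ in these spaces $L^r(E)$.*

*Proof* We first show that, for every admissible sequence,

$$e_{n_q}\to0\quad\text{locally in measure on }\Omega.\tag{3.11}$$

Suppose that this fails. By (3.10), there are $\eta>0$, a set $E_0\subset G$ of finite measure and a subsequence along which

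$$\big|\{t\in E_0:|e_{n_q}(t)|>\eta\}\big|>2\eta.\tag{3.12}$$

Put $F_q=e_{n_q}+i\mathcal He_{n_q}$. These functions are bounded in $L^2(\mathbb R)$, and

$$A_q:=h_q+i\mathcal Hh_q=S_{k_q}F_q+iR_q,\qquad R_q=\mathcal H(S_{k_q}e_{n_q})-S_{k_q}\mathcal He_{n_q}.$$

By (3.9), we have $\|a_{k_q}\|\,\|e_{n_q}\|_m\le K(k_q\delta_{n_q})^{1/2}\to0$. So Lemma 2.5 shows that $R_q\to0$ in measure.

By (3.5) and (3.6), the series $\sum_jw_j$ converges absolutely almost everywhere on $G$. Put $w=\sum_jw_j-e_0$ there. From (3.8) and (3.9),

$$S_{k_q}=e_{n_q}+w+\sigma_q\quad\text{on }E_0,\qquad\text{where }\sigma_q\to0\text{ in measure}.$$

Pass to a further subsequence and apply Egorov's theorem and Lemma 2.2. We obtain a set $E\subset E_0$ with $|E_0\setminus E|<\eta$ on which:

- $w$ is bounded;
- $\sigma_q$ and $R_q$ tend to $0$ uniformly;
- the functions $|F_q|^2$ are uniformly integrable.

For large $q$ we then have $|A_q|\le(|F_q|+K)|F_q|+K$ on $E$. So $\{A_q\}$ is uniformly integrable on $E$. Lemmas 3.2 and 2.6 give

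$$\int_E\big(e_{n_q}+w+\sigma_q\big)e_{n_q}=\int_Eh_q=\operatorname{Re}\int_EA_q\to0 .$$

The term containing $w$ tends to zero because $e_n\rightharpoonup0$. The term containing $\sigma_q$ tends to zero by uniform convergence. Hence $\int_Ee_{n_q}^2\to0$, which contradicts (3.12). This proves (3.11).

A further subsequence converges almost everywhere. Since $\{e_n\}$ is bounded in $L^2$, local convergence in measure also implies convergence in $L^r(E)$ for $r<2$. This proves (2).

If $u-l\in L^2$, then $|e_n|\le u-l$, and dominated convergence shows that this subsequence tends to zero in $L^2$. Since $\{\|e_n\|\}$ is nonincreasing, (1) follows.

Finally, consider (3). After multiplying $m$ by $\exp(-1)$, condition (S2) holds, so we may take $\mathcal X$ to be the set of characters. The descent lemma shows that $f(x_n)$ is nonincreasing. By (H3), $f(x_n)-f(z)$ lies between two positive constant multiples of $\delta_n$. Thus (3.6) implies $n\delta_n\to0$.

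Since $\log m$ is Lipschitz, $\|\chi x\|_m\le K_\chi\|x\|_m$ for every character $\chi$. Therefore $|\int\chi S_ne_n|\le KK_\chi(n\delta_n)^{1/2}\to0$. So $k_q=n_q=q$ is admissible, and (3.11) holds for the whole sequence. □

In higher dimensions we replace the Hilbert transform argument by the following local condition.

**(R)** Almost every point of $G$ has an open neighborhood $O\subset\mathbb R^d$ such that, for some constant $K_O$,
$$u-l\le K_O\min\{z-l,u-z\}\quad\text{a.e. on }O\cap\Omega.$$

Condition (R) holds if $l$, $u$ and $z$ are finite and continuous, relative to $\Omega$, at almost every point. It allows jumps and places no lower bound on $|\nabla f(z)|$ on the active set.

**Theorem 3.2** *Let $d\ge1$, assume (H1)-(H5) and (R), and let $u-l\in L^2(\Omega)$. Then the sequence generated by (3.1) satisfies $\|x_n-z\|\to0$.*

*Proof* Take an admissible sequence, a neighborhood $O$ as in (R), and $0\le\chi\in C_c(O)$. By (3.8),

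$$\int\chi e_{n_q}^2=\int\chi h_q+\int\chi(e_{n_q}-e_{k_q}+e_0)e_{n_q}-\sum_{j=1}^{k_q}\int\chi w_je_{n_q}.$$

The first two terms on the right tend to zero by Lemma 3.2, (3.9) and weak convergence. Each fixed term of the sum also tends to zero by weak convergence.

At points of $O\cap\Omega$ where $l=u$, we have $e_n=0$. By (R), almost all other points of $O\cap\Omega$ belong to $G$. So (3.5) gives $|w_je_n|\le K_Od_j$ almost everywhere on $O\cap\Omega$. By (3.6) and dominated convergence for series, the whole sum tends to zero. Thus $\int\chi e_{n_q}^2\to0$.

Countably many such neighborhoods cover almost all of $G$. Together with (3.10), this shows that $e_{n_q}\to0$ locally in measure on $\Omega$. We conclude as in the proof of Theorem 3.1(1). □

## 4 Application

Consider the split feasibility problem with a single measured datum $b$:

$$x\in C,\qquad Bx=b.$$

Its proximity function is $f(x)=\frac12\|Bx-b\|^2$. The corresponding CQ algorithm [21] is the projected Landweber method

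$$x_{n+1}=\mathrm{Proj}_C\big(x_n-\gamma B^*(Bx_n-b)\big),\qquad 0<\gamma<2/L,\quad L=\|B\|^2.\tag{4.1}$$

Assumption (H2) holds in each of the following cases.

1. *Gaussian deblurring and the backward heat equation.* Here $B=e^{T\Delta}:L^2(\Omega)\to L^2(\mathbb R^d)$ with $T>0$, and $\Omega$ is arbitrary. The symbol $m(r)=e^{-Tr^2}$ satisfies (S2).
2. *Band-limited extrapolation.* Here $\Omega$ is bounded and $Bx$ is the restriction of $\hat x$ to a centered ball. The symbol is an indicator function. Any other nonzero bounded radial nonincreasing transfer function is allowed as well.
3. *Downward continuation of harmonic functions.* Here $B$ is convolution with a Poisson kernel, and $m(r)$ is a constant multiple of $e^{-ar}$ with $a>0$.
4. *Inversion of the Laplace transform on $L^2(0,\infty)$.* The unitary substitution $\tilde x(t)=e^{t/2}x(e^t)$ preserves the form of the constraint. By the Mellin-Plancherel formula, $m(r)$ is a constant multiple of $(\cosh\pi r)^{-1/2}$.

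In cases 3 and 4, $\log m$ is Lipschitz. So, on the line, Theorem 3.1(3) applies to these problems with the constraint $x\ge0$ alone, provided a minimizer exists.

Let $\{x_n^\epsilon\}$ be generated by (4.1) from the same $x_0\in C$, with $b$ replaced by data satisfying $\|b^\epsilon-b\|\le\epsilon$. Given convergence for exact data, the stopping arguments below are standard; compare [6, 22].

**Theorem 4.1** *Assume (H1), (H2) and $u-l\in L^2(\Omega)$. Let $b\in Y$, and let $z$ be the minimizer of $f$ over $C$. Suppose that $d=1$ or that (R) holds. Then $x_n\to z$ in norm. Moreover, $x^\epsilon_{n(\epsilon)}\to z$ in norm as $\epsilon\to0$ under either of the following rules.*

1. *$n(\epsilon)\to\infty$ and $\epsilon^2n(\epsilon)\to0$.*
2. *$Bz=b$, and $n(\epsilon)$ is the first index with $\|Bx_n^\epsilon-b^\epsilon\|\le\tau\epsilon$, where $\tau>2/(2-\gamma L)$ is fixed.*

*Proof* The first assertion follows from Theorems 3.1 and 3.2.

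Put $v_n=x_n^\epsilon-x_n$ and $r_n=Bv_n-(b^\epsilon-b)$. Since the projection is nonexpansive,

$$\|v_{n+1}\|^2\le\|v_n\|^2-\gamma(2-\gamma L)\|r_n\|^2+2\gamma\epsilon\|r_n\|.\tag{4.2}$$

Maximizing over $\|r_n\|$ and summing gives $\|x_n^\epsilon-x_n\|^2\le n\gamma\epsilon^2/(2-\gamma L)$. This proves the assertion for rule (1).

If $Bz=b$, then (4.2) also holds with $v_n=x_n^\epsilon-z$ and $r_n=Bx_n^\epsilon-b^\epsilon$. Before the stopping index, $\|v_n\|^2$ decreases at each step by at least a fixed positive multiple of $\epsilon^2$. So $n(\epsilon)$ is finite.

Let $\epsilon_j\to0$. After passing to a subsequence, $n(\epsilon_j)$ is constant or tends to infinity. If it equals $N$, then $Bx_N=b$. Injectivity gives $x_N=z$, and so $x_N^{\epsilon_j}\to z$. If it tends to infinity, then for every $N$,

$$\limsup_j\|x^{\epsilon_j}_{n(\epsilon_j)}-z\|\le\lim_j\|x_N^{\epsilon_j}-z\|=\|x_N-z\|.$$

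Letting $N\to\infty$ completes the proof. □

## 5 Conclusion

Under (H1)-(H5) and with square-integrable bounds, the gradient-projection method and its equilibrium version converge in norm without any Tikhonov or viscosity term. On the line this holds for every solution, and in higher dimensions it holds under condition (R). The results include Gaussian symbols and, on bounded domains, band-limited symbols.

Two questions are not settled here. The first is whether (R) can be removed for $d\ge2$. The second is whether, for exact data on the line, the constraint $x\ge0$ alone gives convergence in $L^2$. For that constraint we have proved only the weaker statements in Theorem 3.1(2) and (3).
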